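# Bracketing without Rational Expectations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study solution concepts for finite normal-form games that permit bracketing, without assuming that players anticipate each other correctly. Suppose that strictly dominated actions are sometimes played. Then bracketing, together with monotonicity in strict dominance, symmetry, continuity and consistency across mixtures of games, characterizes the logit equilibria in which players may misjudge only one thing: the precision of their opponents. Dropping consistency and strengthening monotonicity yields a counterpart for non-expected utility. A cloning axiom removes the remaining error. With it, axioms that never mention beliefs leave only logit quantal response equilibrium and refinements of Nash equilibrium.

## 1 Introduction

Consider a goalkeeper facing a penalty kick. An equilibrium model makes two assumptions about her: she favors the better dives, and she judges which dives are better using the true distribution of kicks. The second assumption is much harder to defend, and it is the one that makes the model an equilibrium model. In this paper, we ask how much of it can be derived.

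Our starting point is the work of Sandomirskiy, Sung, Tamuz, and Wincelberg (2025), henceforth SSTW. They say that a solution concept *permits bracketing* if solutions of two unrelated games, played independently, form a solution of the combined game. With anonymity and monotonicity, bracketing singles out Nash equilibrium, logit quantal response equilibrium (LQRE), and their non-expected-utility versions, the statistic response equilibria. However, their monotonicity axioms compare actions against the opponents' actual strategies. As SSTW point out, this builds in rational expectations.

We replace these axioms with *dominance-monotonicity*: an action is not played more often than one that strictly dominates it. A player can comply while knowing nothing about her opponents. We focus on *noisy* solution concepts, those in which some strictly dominated action is played in some game.

Our first result is an exact characterization (Theorem 1). Besides bracketing and dominance-monotonicity, it assumes that names of players and actions are irrelevant, that the solution concept has a closed graph, and that a profile solving two games solves their mixtures. None of these axioms evaluates an action against the play of others. Yet a noisy solution concept satisfies them if and only if it is a *tilted logit equilibrium*. Each player logit responds to a belief, and this belief is the opponents' true behavior with their logit precision multiplied by a random factor. The distribution of the factor is the same in all games. Thus players act as if they know how their opponents value every action, and can be wrong only about how they respond to those values.

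Our second result allows non-expected utility (Theorem 2). We drop the axioms on mixtures and on action names, and strengthen dominance-monotonicity so that equally likely plays of the opponents count as interchangeable. Players must then logit respond to an average of certainty equivalents, each with its own risk attitude and its own estimate of the opponents' precision. The proof extends the representation of monotone additive statistics to agents who need not evaluate a gamble by its distribution (Proposition 1).

Finally, we ask what eliminates the error about precision. One answer is an axiom on duplicated actions, which also makes no reference to beliefs. Added to the axioms of Theorem 1, and without assuming noise, it leaves only LQRE and refinements of Nash equilibrium (Theorem 3). This recovers the conclusion of the first theorem of SSTW, with rational expectations as a consequence. Under the assumptions of Theorem 1, it is also enough for beliefs to be correct in a single $3\times3$ game (Corollary 1).

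### 1.1 Related literature

The framework, the bracketing axiom, and the use of test games and repeated composition are due to SSTW. We assume much less than they do about what players know, but we add continuity, and in Theorem 1 also consistency and label-invariance.

Brandl and Brandt (2024) characterize Nash equilibrium without reference to beliefs, and Brandl (2026) axiomatizes correlated equilibrium. We borrow from Brandl and Brandt the consistency axiom and the technique of averaging relabeled games. The Nash case of Theorem 3 adapts their argument. Their consequentialism axiom excludes every logit concept, and Theorem 1 uses no version of it.

Sandomirskiy, Sung, Tamuz, and Wincelberg (2026) characterize random coefficients logit by a condition on the marginals of combined choices. We show that *beliefs* must satisfy this condition. For two players, their theorem could replace Step 2 in our proof of Theorem 1. We give a direct argument for any number of players, in the style of Diaconis and Freedman (1987).

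Proposition 1 is a two-parameter version of the theorem of Mu, Pomatto, Strack, and Tamuz (2024). Like them, we combine a comparison of long sums with the Riesz representation theorem. Such comparisons were obtained by Aubrun and Nechita (2009) on the line, and by Fritz (2020) in ordered groups with a sufficiently large positive cone. We need one that holds conditionally on every value of a second sum.

LQRE was introduced by McKelvey and Palfrey (1995). Weizsäcker (2003) and Rogers, Palfrey, and Camerer (2009) study related models in which players misjudge the precision of others, and Weizsäcker finds that subjects tend to underestimate it. These papers postulate this kind of error, whereas we derive it. Chambers, Masatlioglu, and Raymond (2023) obtain power distortions of beliefs from a different requirement, that distortion commute with conditioning.

## 2 Solution Concepts and Axioms

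Fix $n\ge2$ players. A game $G=(A,u)$ has a finite set of action profiles $A=\prod_iA_i$ and payoffs $u_i\colon A\to\mathbb R$. Actions are drawn from an infinite set of labels that is closed under pairing. When discussing player $i$, we write $a,a'$ for her actions and $b\in A_{-i}$ for her opponents' profile. Her expected payoff under a belief $\beta\in\Delta A_{-i}$ is $\mathbb E[u_i(a,\beta)]$.

A *solution concept* $S$ assigns to each game a nonempty set $S(G)\subseteq\prod_i\Delta A_i$. It is a *refinement* of $S'$ if $S(G)\subseteq S'(G)$ for every $G$. The concept $\mathrm{LQRE}_\lambda$ selects the profiles with $p_i(a)\propto\exp(\lambda\mathbb E[u_i(a,p_{-i})])$ for all $i$.

In the *composite game* $G\otimes H$, each player picks an action in both games and receives the sum of the two payoffs. The profile $p\times q$ plays $p$ and $q$ independently. We write $G^N$ and $p^{\times N}$ for $N$-fold products.

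**Definition 1.** $S$ permits *bracketing* if $p\in S(G)$ and $q\in S(H)$ imply $p\times q\in S(G\otimes H)$.

An action $a$ *strictly dominates* $a'$ if $u_i(a,b)>u_i(a',b)$ for every $b$.

**Definition 2.** $S$ satisfies *dominance-monotonicity* if $p_i(a)\ge p_i(a')$ whenever $p\in S(G)$ and $a$ strictly dominates $a'$ in $G$.

We call $S$ *noisy* if some solution of some game puts positive probability on a strictly dominated action.

The next three conditions are standard. $S$ satisfies *anonymity* if permuting the players permutes the solutions accordingly, and *label-invariance* if the same holds for renaming each player's actions. It satisfies *continuity* if, for each $A$, the set $\{(u,p):p\in S(A,u)\}$ is closed.

The last axiom is that of Brandl and Brandt (2024).

**Definition 3.** $S$ satisfies *consistency* if $S(A,u)\cap S(A,v)\subseteq S(A,\alpha u+(1-\alpha)v)$ for all $A,u,v$ and $\alpha\in[0,1]$.

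If players would behave identically in two games, they may behave in the same way when a coin toss decides which payoffs apply. Consistency is an expected-utility assumption, but it does not say how a player should react to others. It holds for Nash equilibrium and LQRE, and equally for players who always logit respond to the uniform belief.

## 3 Dominance-Monotonicity and Tilted Logit Equilibrium

Given a totally mixed distribution $q$ on a finite set and $\gamma\in\mathbb R$, define its *tilt* by
$$q^{(\gamma)}(b)=\frac{q(b)^\gamma}{\sum_{b'}q(b')^\gamma}.$$
If $q$ is the logit response to some values with precision $\lambda$, then $q^{(\gamma)}$ is the response to the same values with precision $\gamma\lambda$. Note that $(q\times q')^{(\gamma)}=q^{(\gamma)}\times q'^{(\gamma)}$.

Let $\nu$ be a probability measure on $\mathbb R^{n-1}$ that is exchangeable, i.e., invariant to permuting the coordinates. For a totally mixed profile $p$, let
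$$\beta_\nu(p_{-i})=\int\prod_{j\ne i}p_j^{(\gamma_j)}\,\mathrm d\nu(\gamma)\ \in\ \Delta A_{-i}.$$

**Definition 4.** The *tilted logit equilibrium* $\mathrm{LQRE}_{\lambda,\nu}$ selects the totally mixed profiles $p$ such that, for every player $i$,
$$p_i(a)\propto\exp\big(\lambda\,\mathbb E[u_i(a,\beta_\nu(p_{-i}))]\big).$$

When every $\gamma_j$ equals $1$, this is $\mathrm{LQRE}_\lambda$. When every $\gamma_j$ equals $0$, players respond to uniform play. Intermediate values describe players who underestimate the precision of others, and a non-degenerate $\nu$ describes uncertainty about it.

**Theorem 1.** *A solution concept $S$ is noisy, permits bracketing, and satisfies dominance-monotonicity, anonymity, label-invariance, continuity and consistency if and only if $S=\mathrm{LQRE}_{\lambda,\nu}$ for some $\lambda\ge0$ and exchangeable $\nu$. The parameter $\lambda$ is unique, and so is $\nu$ when $\lambda>0$.*

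The conclusion is an equality, so the axioms leave no room for refinements.

It is bracketing that restricts the form of beliefs. Without it, players could apply any continuous, label-invariant distortion to each opponent's strategy, and all the other axioms would hold.

Consistency ensures that the same belief is used whenever the opponents behave in the same way. For example, logit level-2 players, who respond to a logit response to uniform play, satisfy all the other axioms. Their beliefs are correct when each opponent's payoff depends only on that opponent's action. If they also satisfied consistency, the theorem would force $\beta_\nu(q)=q$ and so $S=\mathrm{LQRE}_\lambda$. This is false for $\lambda>0$, since level-2 play is unique in every game.

The theorem is proved in Appendix C. Here we explain where beliefs come from. The first step is to find an exchange rate between payoffs and log-odds.

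**Lemma 1.** *Suppose $S$ is noisy, permits bracketing, and satisfies dominance-monotonicity and anonymity. Then all solutions are totally mixed, and there is $\lambda\ge0$ such that, for every game, solution $p$, player $i$ and actions $a,a'$,*
$$\log\frac{p_i(a)}{p_i(a')}\ \ge\ \lambda\min_{b\in A_{-i}}\big[u_i(a,b)-u_i(a',b)\big].\tag{1}$$

The proof is in Appendix A. If $\lambda=0$, then (1) forces uniform play in all games. Suppose that $\lambda>0$, and call a player *non-strategic* if her payoff depends only on her own action. Applying (1) in both directions shows that such a player uses the logit rule with precision $\lambda$. Hence every totally mixed profile $p$ is the unique solution of the game $G_p$ with payoffs $\lambda^{-1}\log p_i(a_i)$.

**Claim 1.** *Suppose $S$ satisfies the axioms of Theorem 1 and $\lambda>0$. Fix a player $i$ and a totally mixed profile $q$ of her opponents on $B=\prod_{j\ne i}B_j$. There is a belief $\beta_i(q)\in\Delta B$ such that*
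$$p_i(a)\propto\exp\big(\lambda\,\mathbb E[u_i(a,\beta_i(q))]\big)$$
*for every game and solution $p$ with $A_{-i}=B$ and $p_{-i}=q$.*

*Proof.* Given a game, a solution and two actions of $i$, define the *residual*
$$d(b)=\lambda\big[u_i(a,b)-u_i(a',b)\big]-\log\frac{p_i(a)}{p_i(a')}.$$
By (1), no residual is strictly positive at every $b$. Let $D\subseteq\mathbb R^B$ be the set of all residuals that arise when $A_{-i}=B$ and $p_{-i}=q$. Then $D=-D$.

Take $d^1,\dots,d^k\in D$, where $d^m$ arises from a game $G_m$, a solution $p^m$ and actions $a^m,a'^m$. Let $H_m$ be the composite $G_{p^1}\otimes\dots\otimes G_{p^k}$ with its $m$-th component replaced by $G_m$. These $k$ games have the same action sets. By bracketing, $P=p^1\times\dots\times p^k$ solves all of them.

In $H_m$, relabel the actions of every opponent of $i$ by exchanging coordinates $1$ and $m$. Each opponent uses the same strategy in all coordinates, so $P$ is unchanged and solves the relabeled game. In that game, the residual of $(a^1,\dots,a^k)$ against $(a'^1,\dots,a'^k)$ at $(b^1,\dots,b^k)$ is $d^m(b^1)$.

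By consistency, $P$ solves the mixture of the relabeled games with any weights $\alpha_m$. There the residual is $\sum_m\alpha_md^m(b^1)$. So no convex combination of elements of $D$ is strictly positive. Since $D=-D$, the linear span of $D$ misses the open positive orthant. By separation, some $\beta_i(q)\in\Delta B$ gives every element of $D$ mean zero. This is the claim. ∎

We now use bracketing a second time, to constrain these beliefs. Suppose an opponent plays $q$ independently in $N$ games. Label-invariance forces the belief to treat equally likely sequences of her actions alike. For a dense set of $q$, conditioning on the likelihood of a long sequence makes each coordinate look like a tilt of $q$. By bracketing, the belief about one coordinate is $\beta_i(q)$, which must therefore be a mixture of tilts.

## 4 Permutation-Monotonicity and Tilted Statistic Response Equilibria

In this section we drop consistency and label-invariance, and strengthen monotonicity instead.

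**Definition 5.** $S$ satisfies *permutation-monotonicity* if the following holds for every game, solution $p$, player $i$, and permutation $\pi$ of $A_{-i}$ that preserves $p_{-i}$:
$$u_i(a,b)>u_i(a',\pi(b))\ \text{ for all }b\qquad\text{implies}\qquad p_i(a)\ge p_i(a').$$

This is weaker than the distribution-monotonicity of SSTW, which draws the same conclusion whenever $a$ strictly first-order stochastically dominates $a'$ under $p_{-i}$. It retains one trace of rational expectations: profiles that are exactly equally likely are interchangeable. It says nothing about the relative weight of profiles with different probabilities. When $p_{-i}$ has no ties, it is just dominance-monotonicity.

A *prospect* $(x,q)$ consists of a totally mixed distribution $q$ on a finite set $B$ and a payoff vector $x\in\mathbb R^B$. The sum of two prospects is $(x\oplus x',q\times q')$, where $(x\oplus x')(b,b')=x(b)+x'(b')$.

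**Definition 6.** A *valuation* assigns to each prospect a number $\Psi[x,q]$ that is invariant to relabeling $B$, nondecreasing in $x$, continuous in $q$, additive over sums of prospects, and equal to $c$ when $x\equiv c$.

A valuation need not be a function of the distribution of payoffs: splitting a state in two may change it. For examples, let $\gamma\in\mathbb R$ and define
$$K_{t,\gamma}[x,q]=\frac1t\log\sum_bq^{(\gamma)}(b)\,\mathrm e^{t\,x(b)}\qquad(t\in\mathbb R),$$
interpreted as the mean of $x$ under $q^{(\gamma)}$ when $t=0$. This is a CARA certainty equivalent under a tilted belief. Define also
$$K_{+\infty,\gamma}[x,q]=\max_b\big(x(b)+\gamma\log q(b)\big)-\max_b\gamma\log q(b),\qquad K_{-\infty,\gamma}[x,q]=-K_{+\infty,\gamma}[-x,q].$$
For $\gamma>0$, these are the best and worst cases after discounting unlikely states. Write $\overline{\mathbb R}=[-\infty,+\infty]$.

**Proposition 1.** *$\Psi$ is a valuation if and only if $\Psi=\int K_{t,\gamma}\,\mathrm d\mu(t,\gamma)$ for some Borel probability measure $\mu$ on $\overline{\mathbb R}\times\mathbb R$.*

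**Definition 7.** Given $\lambda\ge0$ and such a measure $\mu$, the *tilted statistic response equilibrium* selects the totally mixed profiles $p$ such that, for every $i$,
$$p_i(a)\propto\exp\Big(\lambda\int K_{t,\gamma}\big[u_i(a,\cdot),\,p_{-i}\big]\,\mathrm d\mu(t,\gamma)\Big).$$

**Theorem 2.** *If $S$ is noisy, permits bracketing, and satisfies permutation-monotonicity, anonymity and continuity, then $S$ is a refinement of a tilted statistic response equilibrium. Conversely, every tilted statistic response equilibrium is a solution concept with these properties.*

The logit statistic response equilibria of SSTW are the case in which $\gamma=1$ for finite $t$ and $\gamma=0$ for infinite $t$. Players then respond to $\Phi=\int K_t\,\mathrm d\mu$, where $K_t[X]=\frac1t\log\mathbb E[\mathrm e^{tX}]$ is evaluated at the true payoff distribution, and $K_{\pm\infty}$ are its maximum and minimum. So weakening their axiom adds just one parameter to each certainty equivalent.

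Both results are proved in Appendix D. The main difficulty is that a valuation lets us rearrange payoffs only among states of equal probability. To compare two long sums of prospects, we must therefore establish stochastic dominance on *every* set of equally likely sequences, including the most atypical ones. Lemma 3 does this.

## 5 Recovering Rational Expectations

Duplicating an action makes a logit player choose it more often, but a fee on the copies undoes this effect. The next axiom asks that some such compensation exist.

To *split* an action of player $j$ is to replace it by two copies. The copies affect all payoffs as the original did, except that $j$ pays a constant fee for using each. The two fees may differ and may be zero or negative.

**Definition 8.** $S$ satisfies *compensated cloning* if, for every solution $p$ of a game, every action of any player, and every $\alpha\in(0,1)$, the action can be split so that dividing its probability in proportions $\alpha$ and $1-\alpha$, and changing nothing else, gives a solution.

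**Theorem 3.** *Suppose $S$ permits bracketing and satisfies anonymity, continuity and compensated cloning.*

1. *If $S$ satisfies dominance-monotonicity, label-invariance and consistency, then $S$ is a refinement of Nash equilibrium or $S=\mathrm{LQRE}_\lambda$ for some $\lambda>0$.*
2. *If $S$ is noisy and satisfies permutation-monotonicity, then $S$ is a refinement of a logit statistic response equilibrium in the sense of SSTW.*

Nash equilibrium satisfies all the axioms of the first part, with zero fees. So does $\mathrm{LQRE}_\lambda$ for $\lambda>0$, with fees $-\lambda^{-1}\log\alpha$ and $-\lambda^{-1}\log(1-\alpha)$. Among noisy solution concepts, these axioms therefore characterize LQRE with positive precision exactly.

Rational expectations can also be checked in one game. In the *guessing game*, players 1 and 2 each pick a number in $\{1,2,3\}$. Player 2 is paid her number. Player 1 is paid $1$ if the numbers match and $0$ otherwise. Any other players have a single action.

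**Corollary 1.** *Let $S$ and $\lambda$ be as in Theorem 1. If $S$ agrees with $\mathrm{LQRE}_\lambda$ on the guessing game, then $S=\mathrm{LQRE}_\lambda$.*

Even mistaken beliefs can approach a Nash equilibrium, understood as an equilibrium in conjectures (Aumann and Brandenburger, 1995). Say that $S$ *respects two rounds of dominance* if, in every game $(A,u)$, the actions removed in two rounds of strict dominance have vanishing probability in $S(A,Mu)$ as $M\to\infty$.

**Corollary 2.** *Let $n=2$, and let $S$ satisfy the axioms of Theorem 1 and respect two rounds of dominance. If $M_k\to\infty$ and $p^k\in S(A,M_ku)$, then every limit point of $(\beta_\nu(p^k_1),\beta_\nu(p^k_2))$ is a Nash equilibrium of $(A,u)$.*

These results are proved in Appendix E.

## 6 Conclusion

SSTW showed that bracketing determines how players respond to payoffs. We have shown that, for noisy and continuous solution concepts, and together with our other axioms, it also determines how they perceive each other, up to an error about precision that is fixed across games.

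We leave two questions open. First, without compensated cloning we do not classify the solution concepts that never play strictly dominated actions. Our proofs use noise to make an opponent play any prescribed totally mixed strategy. Second, we do not know how far continuity can be weakened. In Theorems 1 and 2 it serves only to exclude infinite tilts and to extend the representation from a dense set of strategies.

## A Proof of Lemma 1, and Test Games

We also prove that, under permutation-monotonicity,
$$\log\frac{p_i(a)}{p_i(a')}\ \ge\ \lambda\min_b\big[u_i(a,b)-u_i(a',\pi(b))\big]\tag{2}$$
for every permutation $\pi$ that preserves $p_{-i}$. For (1), take every $\pi$ below to be the identity.

*Proof.* Fix a player $i$. By noise and anonymity, there is a game $H$ with a solution $q$ in which $i$ plays an action $l$ that is strictly dominated by an action $h$. Let $p\in S(G)$ and $a\in A_i$, and pick $a'$ with $p_i(a')>0$. For large $N$, the action $(a,h,\dots,h)$ strictly dominates $(a',l,\dots,l)$ in $G\otimes H^N$. The latter has positive probability in the solution $p\times q^{\times N}$. Hence so does the former, and $p_i(a)>0$.

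Let $W$ be the set of pairs $(c,r)$ for which some game, solution $p$, actions $a,a'$ and $p_{-i}$-preserving $\pi$ satisfy
$$u_i(a,b)-u_i(a',\pi(b))\ge c\ \text{ for all }b,\qquad r=\log\frac{p_i(a)}{p_i(a')}.$$
By bracketing, $W$ is closed under addition. By monotonicity, $c>0$ implies $r\ge0$ on $W$.

Fix a game in which $i$ chooses between sure payoffs of $1$ and $0$, and let $\lambda$ be her log-odds in one of its solutions. Then $\pm(1,\lambda)\in W$ and $\lambda\ge0$. Given $(c,r)\in W$ and integers $N\ge1$ and $k<Nc$, we have $(Nc-k,Nr-k\lambda)\in W$, and so $r\ge\lambda k/N$. Letting $k/N$ increase to $c$ gives $r\ge\lambda c$. By anonymity, the same $\lambda$ can be used for all players. ∎

Suppose $\lambda>0$. A *test game* for player $i$ and a prospect $(x,q)$ on $B$ is a game with two properties. First, the opponents are non-strategic, and $A_{-i}$ with their logit strategies is identified with $(B,q)$. Second, player $i$ has a *risky* action paying $x(b)$ and a *safe* action paying $0$.

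Every prospect has a test game: give one opponent a copy of $B$ with payoffs $\lambda^{-1}\log q$, and give the rest a single action. If $q$ is a profile of the opponents' strategies, we can instead give each opponent $j$ the payoffs $\lambda^{-1}\log q_j$. By Lemma 1, the opponents play $q$ in every solution.

We will use the following observation twice. Suppose all test games have unique solutions and $S$ satisfies continuity. By compactness, the solution then varies continuously with $q$. As it is totally mixed, so do the log-odds of the risky action.

## B Counting Equally Likely Sequences

Call $q\in\Delta B$ *log-rational* if $q\propto\mathrm e^{\ell}$ for some $\ell\in\mathbb Q^B$. These distributions are dense and closed under products. Fix one. Let $q^{(+\infty)}$ and $q^{(-\infty)}$ be uniform on the maximizers and the minimizers of $q$, so that $\gamma\mapsto q^{(\gamma)}$ is continuous on $\overline{\mathbb R}$.

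Let $\mathcal H$ denote Shannon entropy and $\|\cdot\|$ the $\ell^1$ norm. For $\theta\in[\min\ell,\max\ell]$, let $\Delta_\theta=\{m\in\Delta B:m\cdot\ell=\theta\}$. By the intermediate value theorem, $\Delta_\theta$ contains a tilt $m_\theta=q^{(\gamma)}$ with $\gamma\in\overline{\mathbb R}$. Every $m\in\Delta_\theta$ is supported within the support of $m_\theta$, where $\log m_\theta$ is affine in $\ell$. Hence $\mathcal H(m_\theta)-\mathcal H(m)$ is the relative entropy of $m$ with respect to $m_\theta$, and Pinsker's inequality gives
$$\mathcal H(m_\theta)-\mathcal H(m)\ \ge\ \tfrac12\|m-m_\theta\|^2\qquad\text{for all }m\in\Delta_\theta.\tag{3}$$

The *type* of a sequence in $B^N$ is its empirical distribution. A *level set* is a nonempty set $L\subseteq B^N$ consisting of all sequences with type in a given $\Delta_\theta$. These are exactly the classes of equally likely sequences under $q^{\times N}$.

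**Lemma 2.** *For every $\delta>0$ and all large $N$, every level set $L\subseteq B^N$ has the following properties.*

1. *For each $m\in\Delta_\theta$, at least $\mathrm e^{N(\mathcal H(m)-\delta)}$ sequences in $L$ have type within $\delta$ of $m$.*
2. *For each $E\subseteq\Delta_\theta$, at most $\mathrm e^{N(\sup_E\mathcal H+\delta)}$ sequences in $L$ have type in $E$.*
3. *All but a fraction $\delta$ of the sequences in $L$ have type within $\delta$ of $m_\theta$.*

*Proof.* There are at most $(N+1)^{|B|}$ types, and the number of sequences of type $m$ lies between $(N+1)^{-|B|}\mathrm e^{N\mathcal H(m)}$ and $\mathrm e^{N\mathcal H(m)}$ (Cover and Thomas, 2006, §11.1). This gives part 2.

For part 1, we round $m$ to a type in $\Delta_\theta$, following Cook et al. (1986). The subspace $\{z:\sum_bz(b)=0,\ z\cdot\ell=0\}$ meets each closed orthant in a rational polyhedral cone. Fix finitely many integer generators for each of these cones. Let $k$ be the vector of counts of some sequence in $L$. Write $Nm-k=\sum_g\alpha_gg$, with $\alpha_g\ge0$ and generators $g$ from a single orthant, and set $k'=k+\sum_g\lfloor\alpha_g\rfloor g$.

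Each coordinate of $k'$ lies between those of $k$ and $Nm$, so $k'\ge0$. Thus $k'/N$ is a type in $\Delta_\theta$ within $C/N$ of $m$, where $C$ depends only on $\ell$. Part 1 follows from the uniform continuity of $\mathcal H$.

For part 3, apply parts 1 and 2 with $\delta^2/8$ in place of $\delta$. By (3), the exceptional fraction is at most $\mathrm e^{-N\delta^2/4}$. ∎

## C Proof of Theorem 1

We first verify that $\mathrm{LQRE}_{\lambda,\nu}$ satisfies the axioms. If $|u|\le R$, the response map in Definition 4 is continuous on totally mixed profiles, and takes values in the compact convex set where $p_i(a)\ge\mathrm e^{-2\lambda R}/|A_i|$ for all $i$ and $a$. Brouwer's theorem gives existence, and the same bound gives continuity and noise. Bracketing holds because the marginals of $\beta_\nu(q\times q')$ are $\beta_\nu(q)$ and $\beta_\nu(q')$. Consistency holds because, for fixed $p$, the equilibrium conditions are linear equations in $u$. Anonymity follows from exchangeability, and the remaining axioms are immediate.

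Now let $S$ satisfy the axioms, and take $\lambda$ from Lemma 1. It is determined by the play of non-strategic players. If $\lambda=0$ we are done, so assume $\lambda>0$. Fix a player $i$ and write $\beta=\beta_i$.

**Step 1: properties of beliefs.** By Claim 1, a test game for $(x,q)$ has a unique solution, in which the risky action has log-odds $\lambda\,\beta(q)\cdot x$. So $\beta(q)$ is determined by $S$. It is continuous in $q$ by Appendix A, and it commutes with relabeling each opponent's actions.

Compose this test game with a game in which $i$ has one action and her non-strategic opponents play $q'$. Bracketing and Claim 1 show that $x$ has the same mean under $\beta(q\times q')$ as under $\beta(q)$. We can also compose in the other order. Hence the marginals of $\beta(q\times q')$ are $\beta(q)$ and $\beta(q')$.

**Step 2: beliefs are mixtures of tilts.** Let every $q_j$ be log-rational. The belief $\beta(q^{\times N})$ is invariant to permuting each level set of each opponent separately. It is therefore a mixture of uniform distributions on products $\prod_{j\ne i}L_j$ of level sets.

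Under the uniform distribution on $L_j$, the law of the first coordinate is the average type. By part 3 of Lemma 2, for large $N$ this law is within $3\delta$ of a tilt of $q_j$. The first-coordinate marginal of $\beta(q^{\times N})$ is $\beta(q)$. Letting $\delta\to0$, we find that $\beta(q)$ lies in the convex hull of the compact set $\{\prod_jq_j^{(\gamma_j)}:\gamma\in\overline{\mathbb R}^{\,n-1}\}$.

So the set $V(q)$ of probability measures $\nu$ on $\overline{\mathbb R}^{\,n-1}$ with $\beta(q)=\beta_\nu(q)$ is nonempty. It is weakly compact, and $V(q\times q')\subseteq V(q)\cap V(q')$ by Step 1. By the finite intersection property, a single $\nu$ belongs to $V(q)$ for all log-rational $q$.

To rule out infinite tilts, let opponent $j$ play $q_\varepsilon\propto(\mathrm e^{-\varepsilon},1,\mathrm e^{\varepsilon})$ for rational $\varepsilon>0$, and let the others have one action. Both infinite tilts give the middle action probability zero. So the belief in that action tends to $\frac13\nu(|\gamma_j|<\infty)$ as $\varepsilon\to0$. By continuity and label-invariance, it also tends to $\frac13$. Thus $\nu$ is concentrated on $\mathbb R^{n-1}$. Now $\beta_\nu$ is continuous, and so $\beta=\beta_\nu$ on all totally mixed profiles.

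**Step 3: uniqueness and symmetry.** Let each opponent $j$ toss $k_j$ independent coins, each with odds $\mathrm e:1$ for heads. The belief that all coins show heads is
$$\int\prod_{j\ne i}\Big(\frac{\mathrm e^{\gamma_j}}{1+\mathrm e^{\gamma_j}}\Big)^{k_j}\mathrm d\nu(\gamma).$$
These are the moments of a distribution on the unit cube, so they determine $\nu$. Applying anonymity to test games now shows that $\nu$ is exchangeable and common to all players. By Claim 1, $S$ is a refinement of $\mathrm{LQRE}_{\lambda,\nu}$.

**Step 4: equality.** Let $p\in\mathrm{LQRE}_{\lambda,\nu}(A,u)$, and let $v$ be the payoff function of $G_p$. Define $u^{(i)}$ by giving player $i$ the payoff $v_i+n(u_i-v_i)$ and each other player $j$ the payoff $v_j$.

In any solution of $(A,u^{(i)})$, the opponents of $i$ play $p_{-i}$. Under $\beta_\nu(p_{-i})$, the mean of $u_i-v_i$ is the same for all actions of $i$, so she plays $p_i$. Since $S$ is nonempty-valued, $p\in S(A,u^{(i)})$. Finally, $u=\frac1n\sum_iu^{(i)}$, and consistency gives $p\in S(A,u)$. ∎

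## D Proofs of Proposition 1 and Theorem 2

Adding a prospect with a single state shows that every valuation satisfies $\Psi[x+c,q]=\Psi[x,q]+c$.

**Lemma 3.** *Let $\Psi$ be a valuation and $q$ log-rational. If $K_{t,\gamma}[x,q]\ge K_{t,\gamma}[y,q]$ for all $(t,\gamma)\in\mathbb R^2$, then $\Psi[x,q]\ge\Psi[y,q]$.*

*Proof.* Choose $R\ge1$ with $|x|,|y|\le R$. Fix $\varepsilon\in(0,1)$, let $\delta=\varepsilon^3/(8R^3)$, and take $N$ as in Lemma 2. Let $X$ and $Y$ denote the averages of $x$ and $y$ along a sequence in $B^N$. We will show that, on every level set $L$,
$$\#\{Y\ge v\}\ \le\ \#\{X\ge v-3\varepsilon\}\qquad\text{for all }v\in\mathbb R.\tag{4}$$
This suffices. Indeed, sorting each level set by $X$ and by $Y$ then gives a permutation $\pi$ that preserves $q^{\times N}$ and satisfies $Y\circ\pi\le X+3\varepsilon$. Hence $N\Psi[y,q]\le N\Psi[x,q]+3\varepsilon N$, and $\varepsilon$ is arbitrary.

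Fix $L$ and its parameter $\theta$, and let $\bar x=m_\theta\cdot x$ and $\bar y=m_\theta\cdot y$. Define
$$h_x(v)=\max\{\mathcal H(m):m\in\Delta_\theta,\ m\cdot x\ge v\},$$
with $\max\emptyset=-\infty$, and define $h_y$ likewise. The function $\mathcal H(m)+t(m\cdot x-v)+\gamma(m\cdot\ell-\theta)$ is concave and continuous in $m$ on the compact set $\Delta B$, and affine in $(t,\gamma)$. The minimax theorem and the identity $\max_m[\mathcal H(m)+m\cdot f]=\log\sum_b\mathrm e^{f(b)}$ give
$$h_x(v)=\inf_{t\ge0,\ \gamma\in\mathbb R}\Big[\log\sum_b\mathrm e^{t\,x(b)+\gamma\ell(b)}-tv-\gamma\theta\Big].$$
The hypothesis for $t>0$ therefore implies $h_x\ge h_y$.

*Upper tail.* We claim that
$$\#\{Y\ge v\}\le\#\{X\ge v-2\varepsilon\}\qquad\text{for }v\ge\bar x+\varepsilon.\tag{5}$$
If $h_y(v)=-\infty$, the left side is zero. Otherwise, let $m$ attain $h_x(v)$. Then $\|m-m_\theta\|\ge\varepsilon/R$, so (3) gives $\mathcal H(m_\theta)\ge\mathcal H(m)+\varepsilon^2/(2R^2)$. Let $m'=(1-s)m+s\,m_\theta$ with $s=\varepsilon/(2R)$. Then $m'\cdot x\ge v-\varepsilon$ and, by concavity, $\mathcal H(m')\ge h_x(v)+2\delta$.

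By part 1 of Lemma 2, at least $\mathrm e^{N(h_x(v)+\delta)}$ sequences in $L$ have $X\ge v-\varepsilon-\delta R\ge v-2\varepsilon$. By part 2, at most $\mathrm e^{N(h_y(v)+\delta)}$ have $Y\ge v$. This proves (5), and hence (4) for $v\ge\bar x+\varepsilon$.

*Lower tail.* Since $K_{t,\gamma}[-x,q]=-K_{-t,\gamma}[x,q]$, the pair $(-y,-x)$ also satisfies the hypothesis. For this pair, (5) says that $\#\{X\le w\}\le\#\{Y\le w+2\varepsilon\}$ whenever $w\le\bar y-\varepsilon$. For $v\le\bar y+2\varepsilon$, take $w=v-3\varepsilon$ to get $\#\{X<v-3\varepsilon\}\le\#\{Y<v\}$. Passing to complements gives (4).

*Middle range.* Suppose $\bar y+2\varepsilon<v<\bar x+\varepsilon$. By part 3 of Lemma 2, more than half of $L$ satisfies both $|X-\bar x|<\varepsilon$ and $|Y-\bar y|<\varepsilon$. So the left side of (4) is less than $|L|/2$ and the right side is greater. ∎

*Proof of Proposition 1.* Each $K_{t,\gamma}$ is a valuation with values in $[\min x,\max x]$. By bounded convergence, so is every mixture.

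For the converse, we first compactify the parameters. For $c\in\overline{\mathbb R}$, set
$$J_{t,c}=K_{t,\,c(1+|t|)}\ \text{ for }t\in\mathbb R,\qquad J_{\pm\infty,c}=K_{\pm\infty,c}.$$
When $c=\pm\infty$, the first expression uses the tilts $q^{(\pm\infty)}$. The second is then defined as a limit, which exists because $c\mapsto K_{\pm\infty,c}[x,q]$ is eventually constant in each direction.

For a fixed prospect, $J_{t,c}$ is continuous on the compact square $\overline{\mathbb R}^{\,2}$. At finite $t$, this follows from the continuity of tilts. At $t=+\infty$, it follows from the bound $|J_{t,c}-J_{+\infty,\,c(1+t)/t}|\le(\log|B|)/t$ for $t>0$. The case $t=-\infty$ is symmetric. Every $J_{t,c}$ is additive over sums of prospects.

Let $F\subseteq C(\overline{\mathbb R}^{\,2})$ consist of the functions $f=J[x,q]-J[y,q']$ with $q,q'$ log-rational. This is an additive group containing the constants. Put $I(f)=\Psi[x,q]-\Psi[y,q']$. If $f\ge0$, then Lemma 3, applied to $x\oplus0$ and $0\oplus y$ under $q\times q'$, gives $I(f)\ge0$. It follows that $I$ is well defined and additive. It is the identity on constants, so $|I(f)|\le\sup|f|$.

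Extend $I$ to the rational span of $F$, and then by continuity to its closure, which is a real linear subspace. By the Hahn–Banach theorem, $I$ extends to a functional on $C(\overline{\mathbb R}^{\,2})$ with norm $1$ and $I(1)=1$. By the Riesz theorem, this is integration against a probability measure $\rho$. Thus $\Psi[x,q]=\int J[x,q]\,\mathrm d\rho$ for all log-rational $q$.

Take $x=(0,1,0)$ and $q_\varepsilon\propto(\mathrm e^{-\varepsilon},1,\mathrm e^\varepsilon)$ with $\varepsilon$ rational, and let $f_\varepsilon=J[x,q_\varepsilon]-J[-x,q_\varepsilon]$. The function $f_0$ is strictly positive everywhere. As $\varepsilon\downarrow0$, we have $f_\varepsilon\to f_0$ where $c$ is finite, while $f_\varepsilon=0$ where $|c|=\infty$. Continuity of $\Psi$ gives $\int f_\varepsilon\,\mathrm d\rho\to\int f_0\,\mathrm d\rho$. Hence $\rho(|c|=\infty)=0$.

Both sides of the representation are now continuous in $q$, so it holds for all prospects. Changing variables from $(t,c)$ back to $(t,\gamma)$ gives $\mu$. ∎

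*Proof of Theorem 2.* For the converse, existence, continuity and noise follow as in Appendix C, since the valuation is jointly continuous and lies between $\min x$ and $\max x$. Additivity gives bracketing. Monotonicity and invariance to relabeling give permutation-monotonicity and anonymity.

Now let $S$ satisfy the axioms. As before, we may assume $\lambda>0$. Fix a player $i$, a game $G$, a solution $p$ and actions $a,a'$. Write $x=u_i(a,\cdot)$, $y=u_i(a',\cdot)$ and $q=p_{-i}$. Take any test games $T_x$ and $T_y$ for $(x,q)$ and $(y,q)$, and any solutions of them. Let $r_x$ and $r_y$ be the log-odds of their risky actions.

In the product solution of $G\otimes T_y\otimes T_x$, the opponents' profile $(b^1,b^2,b^3)$ has distribution $q^{\times3}$. The action $(a,\text{risky},\text{safe})$ pays $x(b^1)+y(b^2)$, and the action $(a',\text{safe},\text{risky})$ pays $y(b^1)+x(b^3)$. These payoffs differ by a cyclic permutation of the coordinates, which preserves $q^{\times3}$. Applying (2) in both directions, the two actions are equally likely. That is,
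$$\log\frac{p_i(a)}{p_i(a')}=r_x-r_y.\tag{6}$$

In particular, $r_x$ does not depend on the choice of test game or of its solution. This applies to every prospect, because $G$ can itself be a test game. Define $\Psi[x,q]=r_x/\lambda$. We check that $\Psi$ is a valuation:

- It is invariant to relabeling, since relabeled prospects have the same test games.
- It equals $c$ when $x\equiv c$, by (1).
- It is nondecreasing in $x$. Apply (1) and (6) to a game where $i$ chooses between payoff vectors $x\ge y$ against non-strategic opponents who play $q$.
- It is additive. In the composite of two test games, apply (6) to $(\text{risky},\text{risky})$ and $(\text{safe},\text{safe})$.
- It is continuous in $q$, by Appendix A, since test games have unique solutions.

By anonymity, all players have the same $\Psi$. Equation (6) gives $p_i(a)\propto\exp(\lambda\Psi[u_i(a,\cdot),p_{-i}])$, and Proposition 1 completes the proof. ∎

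## E Proofs for Section 5

*Proof of Theorem 3.* Suppose first that $S$ is noisy, so that Theorem 1 or Theorem 2 applies. Uniform play violates compensated cloning, so $\lambda>0$.

Take a test game in which the opponents' probabilities are rational. Split their actions repeatedly until each opponent mixes uniformly. The result is again a test game, with the same payoff distribution and the same strategy for player $i$.

Every tilt of a uniform distribution is uniform. In part 1, it follows that $\beta_\nu(q)\cdot x=q\cdot x$ for all $x$. In part 2, it follows that $\Psi[x,q]=\int K_t[X]\,\mathrm d\mu(t,\gamma)$, where $X$ has the distribution of $x$ under $q$. By continuity, these identities extend to all $q$. This proves part 2 and the noisy case of part 1.

It remains to prove part 1 when strictly dominated actions are never played. Suppose $p\in S(G)$ is not a Nash equilibrium. Then some player $i$ plays an action $a$ whose expected payoff against $p_{-i}$ is strictly lower than that of some $a'$. Choose $\delta>0$ so that this remains true when each $p_j$, $j\ne i$, is moved by less than $\delta$.

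We split the actions of each opponent $j$ and partition the resulting actions into blocks with two properties. Actions in the same block are equally likely, and the composition of each block, as a distribution over the original actions, is at distance less than $\delta$ from $p_j$.

To do so, note that $p_j$ is a convex combination of finitely many nearby rational distributions with the same support. So $p_j=\sum_s\alpha_sk_s$, where $\alpha_s>0$, each $k_s$ is an integer vector with the same support as $p_j$ and entries at least $2$ there, and $k_s/\|k_s\|$ is at distance less than $\delta$ from $p_j$. By compensated cloning, we can split each played action $b$ so that, for every $s$, it has $k_s(b)$ copies of probability $\alpha_s$. These copies form block $s$.

The unplayed actions need one more block. Any two played copies of an action carry the same total fee, since otherwise one would be strictly dominated. Each played copy now has a played sibling, so splitting it further requires zero fees, whatever the proportions. Letting $\alpha\to0$ and using continuity, we can therefore add zero-probability copies of any played action without changing the other probabilities. Add many such copies, in proportion to $k_1$, and group them with the unplayed actions. This block has the required composition.

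Permuting the opponents' actions within blocks preserves the resulting solution. By label-invariance and consistency, it also solves the average of all the permuted games. In that average, player $i$'s payoff against any profile is her original expected payoff against the compositions of the corresponding blocks. So $a'$ strictly dominates $a$, although $a$ is played. This is a contradiction. ∎

*Proof of Corollary 1.* We may assume $\lambda>0$. Player 2 plays $q(k)\propto\mathrm e^{\lambda k}$, and player 1 plays $k$ with probability proportional to $\mathrm e^{\lambda\beta(k)}$, where $\beta=\int q^{(\gamma_2)}\,\mathrm d\nu$. Agreement with $\mathrm{LQRE}_\lambda$ means that $\beta-q$ is constant, so $\beta=q$.

Every tilt $m$ of $q$ satisfies $m(2)=\sqrt{m(1)m(3)}$. By the Cauchy–Schwarz inequality, $\beta(2)^2\le\beta(1)\beta(3)$, with equality only if $m(3)/m(1)=\mathrm e^{2\lambda\gamma_2}$ is almost surely constant. Since $\beta=q$, equality holds and the constant is $\mathrm e^{2\lambda}$. So $\gamma_2=1$ almost surely, and exchangeability gives the same for every opponent. ∎

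*Proof of Corollary 2.* Uniform play does not respect dominance, so $\lambda>0$. Let player 2 choose between sure payoffs of $1$ and $0$. When payoffs are multiplied by $M\to\infty$, player 1's belief in the dominated action tends to
$$\eta=\nu(\gamma<0)+\tfrac12\nu(\gamma=0).$$
Suppose $\eta>0$. Give player 1 a safe action paying $0$, and another action paying $1$ against the dominated action and $-\eta/2$ otherwise. The latter is removed in the second round, yet its probability tends to one. Hence $\eta=0$, and $\nu$ is concentrated on $(0,\infty)$.

Now pass to a subsequence along which $\beta_\nu(p^k_i)\to\sigma_i$ for both players. If $a$ is strictly worse than $a'$ for player $i$ against $\sigma_{-i}$, then $p_i^k(a)/p_i^k(a')\to0$. So $(p^k_i)^{(\gamma)}(a)\to0$ for every $\gamma>0$, and $\sigma_i(a)=0$ by bounded convergence. Thus each $\sigma_i$ is supported on best responses to $\sigma_{-i}$. ∎
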